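\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
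\newcommand{\fp}{\mathfrak p}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Riemannian Proximal Sampling at Euclidean Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We reduce sampling on Riemannian manifolds to sampling Euclidean log-concave densities of condition number two. Suppose the target has an $L$-smooth potential and satisfies a log-Sobolev inequality with constant $\alpha$. On every compact symmetric space, $\tilde{\mathcal O}(1+L/\alpha)$ calls to an arbitrary Euclidean sampler suffice from a uniform start. The number of calls has no factor of dimension or curvature. This covers spheres, Grassmannians, compact Lie groups and their products, and it extends to Stiefel manifolds. On a general compact manifold of dimension $d$ and curvature scale $K$, $\tilde{\mathcal O}(1+(L+Kd)/\alpha)$ calls suffice from an $e^{\mathcal O(d)}$-warm start. Together with a recent Euclidean theorem, the reduction gives samplers whose gradient complexity is $d^{o(1)}$ times these quantities. We also show that on compact symmetric spaces the Riemannian proximal sampler built from Varadhan's approximation is unbiased and converges at the Euclidean rate for every step size.
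\end{abstract}

\section{Introduction}

Let $M$ be a compact Riemannian manifold of dimension $d$, and let $\pi\propto e^{-f}dV_g$ be a probability measure on it. We study how many evaluations of $f$ and its gradient are needed to draw a sample from $\pi$. Targets on spheres, Grassmannians and Stiefel manifolds appear in directional statistics and Bayesian factor models. Targets on large products of spheres or compact groups appear in spin systems and lattice gauge theory. In these applications $d$ is large, so the dependence on $d$ is the main concern.

Discretizations of the Riemannian Langevin diffusion were analyzed by \citet{LE}, \citet{GV} and \citet{CZS}. Their bounds are polynomial in the dimension and in the inverse accuracy $1/\varepsilon$. \citet{GBM} introduced the Riemannian proximal sampler, which alternates a Brownian increment with a draw from the heat kernel tilted by $e^{-f}$. They proved that it converges geometrically under a log-Sobolev inequality (LSI). Their implementation on compact homogeneous spaces truncates a series for the heat kernel, and its analysis uses $(\log\frac1\varepsilon)^{\Theta(d)}$ terms. They also proposed replacing the heat kernel by Varadhan's approximation $e^{-\dist^2/2\eta}$. They left open both a guarantee for this version and the dependence on parameters other than $\varepsilon$. More recently, \citet{Jiang} showed that the geodesic Metropolis walk, which uses only values of $f$, mixes from a warm start in $\tilde{\mathcal O}(1+d(L+K)/\psi^2)$ steps. Here $L$ is the smoothness of $f$, $K$ is a curvature bound and $\psi$ is the isoperimetric constant.

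In Euclidean space much more is known. The proximal sampler \citep{LST,CCSW} reduces sampling under an LSI to well-conditioned log-concave sampling. At high accuracy the dimension dependence has been brought down to $d^{1/2}$ \citep{FYC,AC} and then to $d^{1/5}$ \citep{CCLZ}. When only queries are counted, it is subpolynomial \citep{OAI,Guo}. These methods rely on Gaussian convolution and on the linear structure of $\R^d$. This leads to the question we address:
\begin{center}
\emph{Is sampling on a curved space as cheap as sampling in Euclidean space?}
\end{center}

We give a positive answer by a black-box reduction, summarized in Table~\ref{tab}. Theorem~\ref{thm:sym} treats compact symmetric spaces, where curvature does not enter the number of Euclidean calls. Theorem~\ref{thm:gen} treats all compact manifolds, at the price of an additive curvature term. Every Euclidean bound, present or future, then transfers. In particular, Corollary~\ref{cor:subpoly} gives what are, to our knowledge, the first query bounds on curved manifolds that are subpolynomial in the dimension. Theorem~\ref{thm:exact} supplies the missing guarantee for the Varadhan implementation on symmetric spaces.

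\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Manifold & Source & Start & Euclidean calls & Dimension of a call\\ \hline\hline
Compact symmetric & Theorem~\ref{thm:sym} & uniform & $\tilde{\mathcal O}(1+\frac L\alpha)$ & $\tilde{\mathcal O}(d(1+\frac\Lambda L))$\\ \hline
Any compact & Theorem~\ref{thm:gen} & $e^{\mathcal O(d)}$-warm & $\tilde{\mathcal O}(1+\frac{L+Kd}\alpha)$ & $d$\\ \hline
\end{tabular}
\caption{The two reductions. Here $\Lambda$ is the largest Ricci curvature and $\tilde{\mathcal O}$ hides only logarithms. A call in dimension $n$ costs $\tilde{\mathcal O}(n^{1/5})$ gradients with the sampler of \citet{CCLZ}, and $n^{o(1)}$ gradients in the setting of Corollary~\ref{cor:subpoly}.}
\label{tab}
\end{table}

The method is to sample the increments of a piecewise geodesic path instead of its endpoint. The increments live in a Euclidean space. The difficulty is that the Hessian of $f$, as a function of the increments, contains curvature multiplied by $\grad f$, and $|\grad f|$ is typically of order $\sqrt{Ld}$. On a symmetric space this term involves the gradient only through an operator norm. We show that the directions attaining this norm are tangent to short closed geodesics, along which a smooth function cannot have a large slope. The curvature then cancels exactly, and the pulled-back potential is smooth with a universal constant along paths of any length.

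Parametrizing paths by their increments is classical in stochastic analysis \citep{Gross,AD}. Smoothness of pullbacks by the exponential map, on small balls and at points of small gradient, was used for optimization by \citet{CB}. Other borrowed techniques are credited where they appear.

\section{Preliminaries}

Throughout, $M$ is compact, connected and without boundary, and $\varepsilon\in(0,\frac12)$. The letters $c,C$ denote universal constants. A \emph{query} returns $f(x)$ and $\grad f(x)$. The manifold is known, so geometric operations such as the exponential map and its differential require no queries. We write $H_\pi(\rho)=\KL(\rho\|\pi)$ and $\Ent_\pi\varphi=\E_\pi[\varphi\log\varphi]-\E_\pi\varphi\log\E_\pi\varphi$.

\begin{definition}[LSI]
The measure $\pi$ satisfies $\alpha$-$\mathsf{LSI}$ if $\Ent_\pi\varphi\le\frac1{2\alpha}\E_\pi[|\grad\varphi|^2/\varphi]$ for all positive Lipschitz $\varphi$.
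\end{definition}

\begin{assumption}\label{as}
The potential $f$ is $C^2$ with $\|\Hess f\|_{\rm op}\le L$, and $\pi$ satisfies $\alpha$-$\mathsf{LSI}$.
\end{assumption}

\begin{definition}[Euclidean sampler]
Let $\mathcal V_n$ be the set of $V\in C^2(\R^n)$ with $I\preceq\nabla^2V\preceq2I$, $V(0)=0$ and $\nabla V(0)=0$. An \emph{$(n,\delta)$-sampler} queries $V$ and $\nabla V$. For every $V\in\mathcal V_n$, its output is within total variation (TV) distance $\delta$ of $\mu_V\propto e^{-V}$.
\end{definition}

\begin{fact}\label{fact:euclid}
\begin{enumerate}
\item[(a)] There is a polynomial-time $(n,\delta)$-sampler using $\sqrt n\,\mathrm{polylog}(n/\delta)$ queries in expectation \citep{FYC,AC}.
\item[(b)] For every $a>0$ there is $C_a$ such that, for all $n$, some $(n,\frac1{10})$-sampler uses at most $C_an^a$ queries on every execution. Computation between queries is unrestricted \citep{OAI}.
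\end{enumerate}
\end{fact}

Our potentials will satisfy $\frac45I\preceq\nabla^2V\preceq\frac85I$, with an unknown minimizer. Gradient descent finds $\hat z$ with $|\nabla V(\hat z)|\le\delta$ in $\mathcal O(\log(2+|\nabla V(0)|/\delta))$ queries. Subtracting the tangent plane at $\hat z$ moves $\mu_V$ by at most $\delta$ in TV, by the Bakry--\'Emery and Pinsker inequalities. A translation and a dilation then put the potential in $\mathcal V_n$. We call this step \emph{normalization}.

\subsection{Curvature and Symmetric Spaces}\label{sec:symprelim}

For a general $M$, let $K$ be a number with $\|R\|\le K$ and $\|\nabla R\|\le K^{3/2}$. Here $R$ is the curvature tensor and the norms are multilinear operator norms.

For a compact symmetric space we use the following standard facts \citep[Chapters IV, V and VII]{Hel}. Let $G$ be the identity component of the isometry group, and fix $o\in M$. The Lie algebra splits as $\fg=\fh\oplus\fp$, where $\fh$ is the isotropy algebra and $\fp\cong T_oM$. Its dimension $N$ is at most $d^2$. The metric on $\fp$ extends to an $\Ad(G)$-invariant inner product on $\fg$, which on each irreducible factor is a multiple of the Killing form $B$. The map $\sigma$ equal to $1$ on $\fh$ and $-1$ on $\fp$ is an orthogonal automorphism. The geodesics through $g\cdot o$ are $s\mapsto ge^{sv}\cdot o$ with $v\in\fp$.

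Write $A(v)=\mathrm i\ad v$, a Hermitian operator on $\fg\otimes\mathbb C$. Let $\Lambda$ be the largest Ricci curvature. Since $\Ric=-\frac12B$ on $\fp$, we have $\tr A(u)^2=-B(u,u)\le2\Lambda|u|^2$ on all of $\fg$. Hence, for an orthonormal basis $(e_j)$ of $\fp$,
\begin{equation}\label{eq:casimir}
\tr A(u)^2\le2\Lambda|u|^2,\qquad \sum_jA(e_j)^2\preceq2\Lambda I .
\end{equation}
Every $v\in\fp$ lies in a maximal abelian subspace $\fa\subset\fp$. The nonzero eigenvalues of $A(v)$ have the form $\ip\lambda v$, where $\lambda\in\fa$ is a restricted root. Each root generates a closed geodesic \citep[Theorem VII.8.5]{Hel}:
\begin{equation}\label{eq:closed}
e^{u}\cdot o=o\qquad\text{for }u=2\pi\lambda/|\lambda|^2 .
\end{equation}

\subsection{The Riemannian Gaussian Kernel}

On the convex set $\mathcal D=\{v\in\fp:\|A(v)\|<\pi\}$, the Jacobian of the exponential map is $e^{-W(v)}$, where
\[
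W(v)=\tfrac12\tr w(A(v)),\qquad w(x)=-\log\frac{\sin x}x .
\]
The function $w$ is even and convex, so $W$ is even and convex. For $t>0$ let $\nu_t$ be the probability measure on $\mathcal D$ with density proportional to $e^{-|v|^2/2t-W(v)}$. Define $P_t(g\cdot o,\cdot)$ as the law of $ge^v\cdot o$ with $v\sim\nu_t$.

On the universal cover of $M$, the set $\mathcal D$ is the injectivity domain \citep{Crit}. There $P_t$ has density $e^{-\dist(x,y)^2/2t}/Z_t$, and $Z_t$ does not depend on $x$ by homogeneity. On $M$ the density is the sum of this expression over deck transformations. Thus $P_t$ is symmetric with respect to $dV_g$ and commutes with isometries.

\section{The Path Proximal Sampler}

Let $P$ be a Markov kernel that has a symmetric density with respect to $dV_g$. Suppose that $P(y,\cdot)$ is the law of $T_y(v)$, where $v$ has a fixed law $\nu$ on $\R^n$. Algorithm~\ref{alg} is the Gibbs sampler for the joint law $\pi(dx)P(x,dy)$.

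\begin{algorithm}[h]
\begin{algorithmic}
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{Step 1:} Draw $v\sim\nu$ and set $y_k=T_{x_k}(v)$.
\STATE \textbf{Step 2:} Draw $v$ from the law proportional to $e^{-f(T_{y_k}(v))}\nu(dv)$ and set $x_{k+1}=T_{y_k}(v)$.
\ENDFOR
\end{algorithmic}
\caption{Path Proximal Sampler}\label{alg}
\end{algorithm}

\paragraph{Step 1.} This step draws $y_k$ from $P(x_k,\cdot)$ and makes no queries. On a symmetric space, fix a step size $\eta$ and an integer $m\ge1$, and put $t=\eta/m$. We take
\begin{equation}\label{eq:path}
P=(P_t)^m,\qquad\nu=\nu_t^{\otimes m},\qquad T_{g\cdot o}(v_1,\dots,v_m)=ge^{v_1}\cdots e^{v_m}\cdot o .
\end{equation}
So $T_y(v)$ is the endpoint of a path with $m$ geodesic segments. For $m=1$ and simply connected $M$, this is the Varadhan implementation of \citet{GBM}. The kernel for general manifolds is defined in Section~\ref{sec:gen}.

\paragraph{Step 2.} By symmetry, the conditional law of $x$ given $y$ is proportional to $e^{-f(x)}P(y,dx)$. This is the law of $x_{k+1}$. Hence $\pi$ is exactly stationary, whether or not $P$ is close to the heat kernel. The draw of $v$ is a sampling problem in $\R^n$, and one query to $f$ gives the value and gradient of its potential.

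\section{Convergence Rates and Query Complexity}

\subsection{Rates with Exact Oracles}

Let $\rho_k$ be the law of $x_k$. Our kernels do not form a semigroup, so the heat-flow argument of \citet{CCSW} and \citet{GBM} is unavailable. We use instead a reverse log-Sobolev inequality, of the kind known for heat semigroups \citep[Section 5.5]{BGL}:
\begin{equation}\label{eq:RL}
\frac s2\,\frac{|\grad P\varphi|^2}{P\varphi}\le\Ent_P\varphi:=P(\varphi\log\varphi)-P\varphi\log P\varphi .
\end{equation}
The next two results are proved in Appendix~\ref{app:rates}.

\begin{lemma}\label{lem:contract}
Let $\pi$ satisfy $\alpha$-$\mathsf{LSI}$.
\begin{enumerate}
\item[(a)] Suppose $d\rho_0/d\pi$ takes values in a compact interval $J\subset(0,\infty)$, and \eqref{eq:RL} holds for all smooth $\varphi:M\to J$. Then $H_\pi(\rho_k)\le(1+\alpha s)^{-k}H_\pi(\rho_0)$.
\item[(b)] If \eqref{eq:RL} holds for all smooth $\varphi>0$, then $H_\pi(\rho_k)\le(1+\alpha s)^{-2k}H_\pi(\rho_0)$ for every $\rho_0$.
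\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:exact}
Let $M$ be a compact symmetric space and let $\pi$ satisfy $\alpha$-$\mathsf{LSI}$. For every $\eta>0$ and $m\ge1$, Algorithm~\ref{alg} with the kernel \eqref{eq:path} satisfies
\[
H_\pi(\rho_k)\le\frac{H_\pi(\rho_0)}{(1+\alpha\eta)^{2k}} .
\]
\end{theorem}

This is the rate that \citet{GBM} obtain with exact heat-kernel oracles. It requires no smoothness of $f$.

\subsection{Rates with a Euclidean Sampler}

We now state the main results.

\begin{theorem}\label{thm:sym}
Let $M$ be a compact symmetric space and let Assumption~\ref{as} hold. Put
\[
\kappa=1+\frac L\alpha,\qquad\Theta=2+L\diam(M)^2,\qquad k=\Big\lceil C\kappa\log\frac\Theta\varepsilon\Big\rceil,\qquad\delta=\frac\varepsilon{10k}.
\]
Let $m$ be the least positive integer with $m\ge7(\Lambda/L)\lceil\log(md/\delta)\rceil$. From a uniform start, one can sample within TV distance $\varepsilon$ of $\pi$ using $k$ calls to any $(md,\delta)$-sampler and $\mathcal O(k\log(\Theta/\delta))$ further queries. Each query of the Euclidean sampler costs one query to $f$.
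\end{theorem}

\begin{theorem}\label{thm:gen}
Let $M$ be any compact manifold and let Assumption~\ref{as} hold. Suppose an initial point is given with law $\rho_0\le e^\Delta\pi$. Put
\[
\kappa_1=2+\frac{L+K(d+\Delta)}\alpha,\qquad D=d+\Delta+\log\frac{\kappa_1}\varepsilon,\qquad k=\Big\lceil C\Big(1+\frac{L+KD}\alpha\Big)\log\frac D\varepsilon\Big\rceil,
\]
and $\delta=\varepsilon/(10k)$. One can sample within TV distance $\varepsilon$ of $\pi$ using $k$ calls to any $(d,\delta)$-sampler and $\mathcal O(k\log(D/\delta))$ further queries. Each query of the Euclidean sampler costs at most one query to $f$.
\end{theorem}

Theorem~\ref{thm:gen} needs no bound on the injectivity radius and no sign condition on the curvature. On a symmetric space with $L\ge\Lambda$, Theorem~\ref{thm:sym} and Fact~\ref{fact:euclid}(a) give an explicit algorithm with $\tilde{\mathcal O}(\kappa\sqrt d)$ queries and polylogarithmic dependence on $1/\varepsilon$. The sampler of \citet{CCLZ} lowers the exponent to $1/5$. If only queries are counted, the exponent can be made arbitrarily small.

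\begin{corollary}\label{cor:subpoly}
For every $a>0$ there is $C_a$, depending only on $a$, with the following property. Let $\mathcal F$ be any compact subset of $C^\infty(M)$ whose elements satisfy Assumption~\ref{as}. There is an algorithm that samples within TV distance $\varepsilon$ of $\pi$ for every $f\in\mathcal F$, using at most
\begin{align*}
&C_a\,\kappa\,\big(d\kappa\Theta(1+\Lambda/L)/\varepsilon\big)^a&&\text{queries in the setting of Theorem~\ref{thm:sym}},\\
&C_a\,\kappa_1\big((d+\Delta)\kappa_1/\varepsilon\big)^a&&\text{queries in the setting of Theorem~\ref{thm:gen}}.
\end{align*}
\end{corollary}

The proof is in Appendix~\ref{app:subpoly}. As in Fact~\ref{fact:euclid}(b), computation is unrestricted. Compactness of $\mathcal F$ amounts to knowing some finite bounds on the higher derivatives of $f$. The algorithm depends on these bounds, but the number of queries does not. They are used only to improve the accuracy $1/10$ in Fact~\ref{fact:euclid}(b). A Euclidean sampler with a guarantee at every accuracy, such as that of \citet{Guo}, can be inserted in the two theorems directly.

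\section{Implementation on Symmetric Spaces}\label{sec:sym}

Fix $y=g\cdot o$ and put $F(v)=f(T_y(v))$ for $v\in\fp^m$. We show that Step 2 is a well-conditioned log-concave problem at step size $\eta\asymp1/L$.

\subsection{Closed Geodesics Control the Gradient}

\begin{lemma}\label{lem:grad}
Let $\gamma\in G$, and let $X\in\fp$ be the gradient at $o$ of $x\mapsto f(\gamma\cdot x)$. Then $\|\ad X\|\le\pi L/2$.
\end{lemma}

\begin{proof}
Choose $\fa$ containing $X$. Let $\lambda$ be a restricted root, and let $u=2\pi\lambda/|\lambda|^2$. By \eqref{eq:closed}, the function $\phi(s)=f(\gamma e^{su}\cdot o)$ is $1$-periodic. So $\phi'$ has mean zero on $[-\frac12,\frac12]$. Since $|\phi''|\le L|u|^2$, we get $|\phi'(0)|\le L|u|^2/4$. This reads
\[
\frac{2\pi|\ip\lambda X|}{|\lambda|^2}\le\frac{\pi^2L}{|\lambda|^2}.
\]
The length of the root cancels, and $\|\ad X\|=\max_\lambda|\ip\lambda X|$.
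\end{proof}

On $SO(n)$, for example, the lemma bounds the spectral norm of the gradient, although its Frobenius norm may be larger by a factor of $\sqrt n$.

\subsection{Smoothness on Path Space}

\begin{proposition}\label{prop:smooth}
At every $v\in\fp^m$, we have $\|\nabla^2F(v)\|\le3Lm$ and $\|\ad\nabla_iF(v)\|\le\pi L/2$ for each $i$.
\end{proposition}

\begin{proof}
View $v$ and a direction $h\in\fp^m$ as step functions on $[0,m]$. Let $\gamma^s_r$ solve $\partial_r\gamma^s_r=\gamma^s_r(v+sh)(r)$ with $\gamma_0^s=g$, and write $\gamma_r=\gamma_r^0$. Then $F(v+sh)=f(\gamma_m^s\cdot o)$. The curve $p_r=\gamma_m^{-1}\gamma^s_r\gamma_r^{-1}\gamma_m$ starts at the identity and satisfies
\[
\partial_rp_r=s\,p_rb_r,\qquad b_r=\Ad(\gamma_m^{-1}\gamma_r)h(r).
\]
Expanding to second order in $s$ gives
\[
\gamma_m^s=\gamma_mp_m=\gamma_m\exp\big(sb+\tfrac{s^2}2\omega+\mathcal O(s^3)\big),\qquad b=\int_0^mb_r\,dr,\qquad\omega=\iint_{r<r'}[b_r,b_{r'}]\,dr\,dr'.
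\]
For $Z\in\fg$, the Baker--Campbell--Hausdorff formula applied to $e^Ze^{-Z_\fh}$ gives
\begin{equation}\label{eq:bch}
e^Z\cdot o=\exp\big(Z_\fp+\tfrac12[Z_\fh,Z_\fp]+\mathcal O(|Z|^3)\big)\cdot o .
\end{equation}
Let $X$ be as in Lemma~\ref{lem:grad} with $\gamma=\gamma_m$. Taylor's formula in normal coordinates yields
\[
\nabla F(v)\cdot h=\ip Xb,\qquad\nabla^2F(v)(h,h)=\Hess f(b_\fp,b_\fp)+\ip X{\omega+[b_\fh,b_\fp]}.
\]
Put $\ell=\sum_i|h_i|\le\sqrt m\,|h|$. Since $\Ad$ is orthogonal, $|b|\le\int|b_r|\,dr=\ell$. Invariance of the inner product gives $|\ip X{[a,a']}|\le\|\ad X\||a||a'|$. Each of the two bracket terms is therefore at most $\|\ad X\|\ell^2/2$. By Lemma~\ref{lem:grad},
\[
|\nabla^2F(v)(h,h)|\le(1+\pi/2)L\ell^2\le3Lm|h|^2 .
\]
The first-order formula shows that $\nabla_iF=\frac12(1-\sigma)\int_{i-1}^i\Ad(\gamma_r^{-1}\gamma_m)X\,dr$. Orthogonal automorphisms preserve the seminorm $\|\ad(\cdot)\|$, which proves the second claim.
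\end{proof}

\subsection{Reduction to a Well-Conditioned Problem}

It remains to deal with $W$, which blows up at $\partial\mathcal D$. Let $\tilde w$ agree with $w$ on $[-1,1]$ and continue outside as its second-order Taylor polynomial at $\pm1$. Then $\tilde w$ is even and $C^2$, with $0\le\tilde w''\le\frac12$. Put $\tilde W(v)=\frac12\tr\tilde w(A(v))$ on all of $\fp$. This function is $C^2$. The divided-difference formula for the Hessian of a trace function and \eqref{eq:casimir} give $0\preceq\nabla^2\tilde W\preceq\frac\Lambda2I$.

\begin{proposition}\label{prop:oracle}
Let $\eta=1/(15L)$ and $m\ge7(\Lambda/L)\lceil\log(md/\delta)\rceil$. For every $y$, the potential
\[
V(z)=\tfrac12|z|^2+\sum_{i=1}^m\tilde W(\sqrt t\,z_i)+F(\sqrt t\,z),\qquad z\in\R^{md},
\]
satisfies $\frac45I\preceq\nabla^2V\preceq\frac85I$. If $z\sim\mu_V$, then $\sqrt t\,z$ is within TV distance $\delta$ of the law of $v$ in Step 2.
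\end{proposition}

Appendix~\ref{app:sym} proves this proposition and deduces Theorem~\ref{thm:sym}. It also proves the following extension.

\begin{corollary}\label{cor:hom}
Let $M=G/H$, where $G$ is a compact connected group with a bi-invariant metric and $M$ has the quotient metric. Suppose $\pi$ satisfies $\alpha$-$\mathsf{LSI}$ on $M$, and the lift of $f$ to $G$ is $C^2$ with Hessian bounded by $\bar L$. Then Theorem~\ref{thm:sym} holds with $\bar L$ in place of $L$ and with the dimension, diameter and Ricci curvature of $G$. For products of Stiefel manifolds with the canonical metric, Assumption~\ref{as} allows $\bar L=5L$.
\end{corollary}

\section{Implementation on General Manifolds}\label{sec:gen}

Without homogeneity, the normalizing constant of the Riemannian Gaussian depends on its center. We use a Gaussian initial velocity instead, as in geodesic walks \citep{GS,Jiang}. With $D$ as in Theorem~\ref{thm:gen} and a large universal constant $C_1$, put
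\[
r=C_1\sqrt D,\qquad\eta=\frac1{C_1^4(L+KD)} .
\]
Let $\zeta:\R^d\to[0,1]$ be smooth, radial and $1$-Lipschitz, equal to $1$ for $|z|\le r$ and to $0$ for $|z|\ge2r$. Let $\mathcal N$ be the standard Gaussian measure. In an orthonormal frame at $y$, take
\[
\nu\propto\zeta^2\mathcal N,\qquad T_y(z)=\exp_y(\sqrt\eta\,z).
\]
Reversal of a geodesic segment preserves its speed and the Liouville measure, so the resulting kernel $P$ is symmetric. It has a density because the segments are too short to contain conjugate points.

\begin{proposition}\label{prop:genRL}
Inequality \eqref{eq:RL} holds with $s=c\eta$ for all smooth $\varphi>0$ with $\max\varphi\le e^D\min\varphi$.
\end{proposition}

\begin{proposition}\label{prop:genoracle}
If $|\grad f(y)|\le4r\sqrt L$, the law of $z$ in Step 2 is within TV distance $e^{-r^2/10}$ of $\mu_V$ for an explicit $V$. This potential satisfies $\frac45I\preceq\nabla^2V\preceq\frac85I$ and $|\nabla V(0)|\le r$.
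\end{proposition}

Both propositions, and Theorem~\ref{thm:gen}, are proved in Appendix~\ref{app:gen}.

\section{Conclusion}

The hard step of the Riemannian proximal sampler can be carried out by any Euclidean log-concave sampler, with no heat kernel. On compact symmetric spaces this works at the Euclidean step size $1/L$. Two questions remain open. We do not know whether the term $Kd$ in Theorem~\ref{thm:gen} can be replaced by a Ricci bound. We also do not know whether $\bar L=\mathcal O(L)$ holds for every space in Corollary~\ref{cor:hom}.

\begin{thebibliography}{99}\small
\bibitem[Altschuler and Chewi(2024)]{AC} J.~Altschuler and S.~Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. \emph{J. ACM}, 2024.
\bibitem[Andersson and Driver(1999)]{AD} L.~Andersson and B.~Driver. Finite dimensional approximations to Wiener measure and path integral formulas on manifolds. \emph{J. Funct. Anal.}, 1999.
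\bibitem[Bakry et~al.(2014)]{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bobkov et~al.(2001)]{BoGL} S.~Bobkov, I.~Gentil and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.}, 2001.
\bibitem[Chen et~al.(2026)]{CCLZ} F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710, 2026.
\bibitem[Chen et~al.(2022)]{CCSW} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem[Cheng et~al.(2022)]{CZS} X.~Cheng, J.~Zhang and S.~Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. \emph{NeurIPS}, 2022.
\bibitem[Criscitiello and Boumal(2023)]{CB} C.~Criscitiello and N.~Boumal. An accelerated first-order method for non-convex optimization on manifolds. \emph{Found. Comput. Math.}, 2023.
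\bibitem[Crittenden(1962)]{Crit} R.~Crittenden. Minimum and conjugate points in symmetric spaces. \emph{Canad. J. Math.}, 1962.
\bibitem[Drucker(2012)]{Dru} A.~Drucker. Improved direct product theorems for randomized query complexity. \emph{Comput. Complexity}, 2012.
\bibitem[Fan et~al.(2023)]{FYC} J.~Fan, B.~Yuan and Y.~Chen. Improved dimension dependence of a proximal algorithm for sampling. \emph{COLT}, 2023.
\bibitem[Gatmiry and Vempala(2022)]{GV} K.~Gatmiry and S.~Vempala. Convergence of the Riemannian Langevin algorithm. arXiv:2204.10818, 2022.
\bibitem[Goyal and Shetty(2019)]{GS} N.~Goyal and A.~Shetty. Sampling and optimization on convex sets in Riemannian manifolds of non-negative curvature. \emph{COLT}, 2019.
\bibitem[Gross(1991)]{Gross} L.~Gross. Logarithmic Sobolev inequalities on loop groups. \emph{J. Funct. Anal.}, 1991.
\bibitem[Guan et~al.(2025)]{GBM} Y.~Guan, K.~Balasubramanian and S.~Ma. Riemannian proximal sampler for high-accuracy sampling on manifolds. arXiv:2502.07265, February 2025.
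\bibitem[Guo et~al.(2026)]{Guo} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
\bibitem[Helgason(1978)]{Hel} S.~Helgason. \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press, 1978.
\bibitem[Jiang(2026)]{Jiang} M.~Jiang. Mixing of geodesic walk Metropolis on Riemannian manifolds. arXiv:2612.42045, 2026.
\bibitem[Lee et~al.(2020)]{LST20} Y.~T. Lee, R.~Shen and K.~Tian. Logsmooth gradient concentration and tighter runtimes for Metropolized Hamiltonian Monte Carlo. \emph{COLT}, 2020.
\bibitem[Lee et~al.(2021)]{LST} Y.~T. Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem[Li and Erdogdu(2023)]{LE} M.~Li and M.~Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. \emph{Bernoulli}, 2023.
\bibitem[OpenAI(2026)]{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, September 2026.
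\bibitem[Ramer(1974)]{Ramer} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.}, 1974.
\bibitem[Raz(1998)]{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 1998.
\bibitem[Tropp(2018)]{Tropp} J.~Tropp. Second-order matrix concentration inequalities. \emph{Appl. Comput. Harmon. Anal.}, 2018.
\end{thebibliography}

\appendix

\section{Proofs of the Rates with Exact Oracles}\label{app:rates}

We repeatedly use the entropy inequality $\E_\rho\psi\le\KL(\rho\|\mu)+\log\E_\mu e^\psi$.

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $\pi^Y=\pi P$. Each step replaces the density relative to the stationary law by a conditional expectation of that density. So neither step increases the KL divergence, and in case (a) the density stays in $J$.

\emph{The backward step.} If $y_k$ has density $\varphi$ relative to $\pi^Y$, then $x_{k+1}$ has density $P\varphi$ relative to $\pi$. For smooth $\varphi$, the LSI and \eqref{eq:RL} give
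\[
\alpha s\Ent_\pi(P\varphi)\le\E_\pi\Ent_P\varphi=\Ent_{\pi^Y}\varphi-\Ent_\pi(P\varphi).
\]
Thus $\Ent_\pi(P\varphi)\le(1+\alpha s)^{-1}\Ent_{\pi^Y}\varphi$. Since $P$ has a density, this extends to measurable $\varphi:M\to J$ by dominated convergence, which proves (a). In case (b) it extends to all densities by truncation and lower semicontinuity.

\emph{The forward step, in case (b).} We follow the hypercontractivity argument of \citet{BoGL}. For smooth $\psi$ and $\theta\in(0,1]$ put
\[
u_\theta=\theta^{-1}\log Pe^{\theta\psi},\qquad p_\theta=1+\alpha s(1-\theta),\qquad\Phi(\theta)=p_\theta^{-1}\log\E_\pi e^{p_\theta u_\theta}.
\]
With $\varphi=e^{\theta\psi}$, inequality \eqref{eq:RL} gives $\partial_\theta u_\theta=\Ent_P\varphi/(\theta^2P\varphi)\ge\frac s2|\grad u_\theta|^2$. By the LSI,
\[
\Phi'(\theta)\,\E_\pi e^{pu}=-\frac{\alpha s}{p^2}\Ent_\pi e^{pu}+\E_\pi[e^{pu}\partial_\theta u]\ge0 .
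\]
Since $u_\theta\to P\psi$ as $\theta\to0$, we obtain $p_0^{-1}\log\E_\pi e^{p_0P\psi}\le\log\E_{\pi^Y}e^\psi$. The entropy inequality now yields
\[
\E_{\rho P}\psi-\log\E_{\pi^Y}e^\psi\le H_\pi(\rho)/p_0 .
\]
The supremum of the left side over $\psi$ is $H_{\pi^Y}(\rho P)$. So the forward step also contracts by $(1+\alpha s)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:contract}(b), it suffices to prove \eqref{eq:RL} with $s=\eta$.

\emph{One segment.} Lift $\varphi$ to the universal cover and differentiate the density $e^{-\dist(x,y)^2/2t}/Z_t$ in $x$. This gives
\[
\grad P_t\varphi(x)=t^{-1}\E_{\nu_t}[v\,\varphi(\exp_xv)].
\]
The measure $\nu_t$ is even and $t^{-1}$-strongly log-concave, so $\E_{\nu_t}e^{\ip uv}\le e^{t|u|^2/2}$. By the entropy inequality, $|\E_\rho v|^2\le2t\KL(\rho\|\nu_t)$ for every $\rho$. Taking $\rho\propto\varphi(\exp_xv)\nu_t(dv)$ gives \eqref{eq:RL} for $P_t$ with $s=t$.

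\emph{Several segments.} For $u\in\fg$, let $u^*$ be the Killing field that it generates. Then $|u^*|\le|u|$ everywhere, and every unit tangent vector is the value of some $u^*$ with $|u|=1$. Since $P_t$ commutes with isometries, $u^*P_t\psi=P_t(u^*\psi)$. Hence $|\grad P_t\psi|\le P_t|\grad\psi|$, and by Cauchy--Schwarz
\[
\frac{|\grad P_t^i\psi|^2}{P_t^i\psi}\le P_t^i\Big(\frac{|\grad\psi|^2}\psi\Big).
\]
Telescoping the entropy gives
\[
\Ent_{P_t^m}\varphi=\sum_{i=0}^{m-1}P_t^i\Ent_{P_t}(P_t^{m-1-i}\varphi)\ge\frac t2\sum_{i=0}^{m-1}P_t^i\Big(\frac{|\grad P_t^{m-i}\varphi|^2}{P_t^{m-i}\varphi}\Big)\ge\frac{mt}2\,\frac{|\grad P_t^m\varphi|^2}{P_t^m\varphi}.\qedhere
\]
\end{proof}

\section{Proofs for Symmetric and Homogeneous Spaces}\label{app:sym}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Put $q=\lceil\log(md/\delta)\rceil$, so that $q\Lambda t\le1/100$. In the variable $z$, the $\tilde W$ terms contribute a Hessian between $0$ and $\frac1{200}I$. By Proposition~\ref{prop:smooth}, the $F$ term contributes a Hessian of norm at most $3Lmt=\frac15$. This proves the bounds on $\nabla^2V$.

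For $U\in\{W,\tilde W\}$ let
\[
\mu^U(dv)\propto\exp\Big(-\frac{|v|^2}{2t}-\sum_iU(v_i)-F(v)\Big)dv,
\]
where $W=+\infty$ outside $\mathcal D$. These are the two laws to be compared. Their densities are proportional on the set $\{\max_i\|A(v_i)\|\le1\}$. It therefore suffices to show that each gives this set mass at least $1-\delta$. We adapt the integration-by-parts proof of the matrix Khintchine inequality \citep{Tropp}.

Let $\Psi(u)=\tr A(u)^{2q}$ for $u\in\fp$. We first claim that
\begin{equation}\label{eq:acute}
\ip{\nabla\Psi(u)}{\nabla U(u)}\ge0 .
\end{equation}
By continuity we may take $u$ in an open Weyl chamber of some $\fa$. Both functions are convex and invariant under the isotropy group. Their gradients at $u$ are therefore orthogonal to $[\fh,u]=\fa^\perp$, and so lie in $\fa$. Both functions are invariant under reflection in a root $\lambda$. By convexity, each gradient $Y$ then satisfies $\ip Y\lambda\ip u\lambda\ge0$. Thus both gradients lie in the closed chamber containing $u$. They also lie in the span of the roots, because both functions are constant along the flat factor. Two such vectors have nonnegative inner product, since the fundamental weights do. This proves \eqref{eq:acute}.

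Now integrate by parts in $v_i$ under $\mu^U$. There is no boundary term, since $e^{-W}$ extends smoothly to $\partial\mathcal D$ and vanishes there. We obtain
\[
\E\tr\nabla^2\Psi(v_i)=\E\ip{\nabla\Psi(v_i)}{v_i/t+\nabla U(v_i)+\nabla_iF(v)}.
\]
Write $A=A(v_i)$ and $A_j=A(e_j)$. By homogeneity, $\ip{\nabla\Psi}{v_i}=2q\tr A^{2q}$. By Proposition~\ref{prop:smooth},
\[
|\ip{\nabla\Psi}{\nabla_iF}|=2q\,|\tr(A^{2q-1}A(\nabla_iF))|\le2q\cdot\tfrac{\pi L}2\tr|A|^{2q-1}.
\]
Diagonalizing $A$ and using the AM--GM inequality gives $\tr(A_jA^lA_jA^{2q-2-l})\le\tr(A_j^2A^{2q-2})$. Hence, by \eqref{eq:casimir},
\[
\tr\nabla^2\Psi=2q\sum_j\sum_{l=0}^{2q-2}\tr(A_jA^lA_jA^{2q-2-l})\le2q\cdot4q\Lambda\tr A^{2q-2}.
\]
Let $\beta=(N^{-1}\E\tr A^{2q})^{1/2q}$. Combining these estimates with \eqref{eq:acute} and H\"older's inequality gives $\beta^2\le4q\Lambda t+\frac\pi2Lt\beta$. So
\[
\beta\le2\sqrt{q\Lambda t}+\tfrac\pi2Lt\le\tfrac15+\tfrac\pi{30}<e^{-1}.
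\]
By Markov's inequality, $\mu^U(\max_i\|A(v_i)\|>1)\le mNe^{-2q}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Take $\eta=1/(15L)$. Since $f$ has a critical point at its minimum, $|\grad f|\le L\diam(M)$ and $\max f-\min f\le\Theta$. The uniform start therefore has $H_\pi(\rho_0)\le\Theta$. By Theorem~\ref{thm:exact} and Pinsker's inequality, the exact chain is within $\varepsilon/2$ of $\pi$ after $k$ iterations.

To implement Step 2, normalize the potential of Proposition~\ref{prop:oracle} and call the Euclidean sampler. The error is at most $3\delta$ for every $y$. Normalization takes $\mathcal O(\log(\Theta/\delta))$ queries, because $|\nabla V(0)|=\sqrt\eta\,|\grad f(y)|\le\sqrt\Theta$.

Step 1 makes no queries. It can be done in polynomial time with error $2\delta$, by Proposition~\ref{prop:oracle} with $f=0$ and Fact~\ref{fact:euclid}(a). Coupling the two chains step by step bounds the total implementation error by $5k\delta=\varepsilon/2$.
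\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hom}]
The group $G$ is a compact symmetric space. Run the algorithm on $G$ with the lifted potential, and project the output to $M$. Under the exact chain all densities are right-$H$-invariant, because the start is uniform and the kernel commutes with isometries. The backward step in Lemma~\ref{lem:contract} thus uses the LSI only for invariant functions, for which it is the LSI on $M$. The rest of the proof is unchanged.

For a Stiefel manifold take $G=SO(n)$, $H=SO(n-p)$ and $\ip ZZ=\frac12\tr Z^\top Z$. Let $\fp=\fh^\perp$, and let $X\in\fp$ be the gradient of $f$ translated to $o$. Take orthonormal vectors $a\in\R^p$ and $b\in\R^p\cup(\R^p)^\perp$. The matrix $ab^\top-ba^\top$ is a unit vector in $\fp$, and it generates a $2\pi$-periodic geodesic. As in Lemma~\ref{lem:grad}, $|a^\top Xb|\le\pi L/2$. Hence $\|X\|_{\rm op}\le\pi L$ and $\|\ad X\|\le2\pi L$. In a product this holds factor by factor, and so for $X$ itself.

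Formula \eqref{eq:bch} remains valid here. It shows that the Hessian of the lift in direction $Z$ is $\Hess f(Z_\fp,Z_\fp)+\ip X{[Z_\fh,Z_\fp]}$. This is at most $(1+\pi)L|Z|^2$ in absolute value.
\end{proof}

\section{Proofs for General Manifolds}\label{app:gen}

In this appendix the constants $c,C$ do not depend on $C_1$. Note that $K\eta r^2\le C_1^{-2}$ and $\eta L\le C_1^{-4}$.

\subsection{Jacobi Fields}

Consider the geodesic $\tau\mapsto\exp_x(\tau v)$, $\tau\in[0,1]$, with velocity $T$. Write a Jacobi field along it as $J(1)=\mathsf C(v)J(0)+\mathsf S(v)J'(0)$, so that $\mathsf S(v)=d\exp_x(v)$.

\begin{lemma}\label{lem:jacobi}
If $K|v|^2\le c$, then $\mathsf C(v)$ and $\mathsf S(v)$ are within $\frac14$ of parallel transport. Their covariant derivatives in $v$ have norm at most $CK|v|$.
\end{lemma}

\begin{proof}
The first claim is Gronwall's inequality for $J''+R(J,T)T=0$. For the second, fix $J(0)$ and $J'(0)$ of norm at most one, and vary $v$ in a unit direction. Let $E$ be the variation field, so that $E(0)=0$ and $|E'(0)|=1$. Let $Z$ be the covariant derivative of $J$ along the variation. Then $Z(0)=Z'(0)=0$, and commuting derivatives gives
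\begin{align*}
Z''+R(Z,T)T={}&-(\nabla_ER)(J,T)T-(\nabla_TR)(E,T)J\\
&-R(J,E')T-R(J,T)E'-R(E',T)J-2R(E,T)J'.
\end{align*}
The right side has norm at most $C(K^{3/2}|v|^2+K|v|)\le CK|v|$. Gronwall's inequality finishes the proof.
\end{proof}

\subsection{The Two Steps}

\begin{proof}[Proof of Proposition~\ref{prop:genRL}]
As in \citet{Jiang}, we trade a derivative in the starting point for a derivative in the velocity. Fix a unit vector $u\in T_xM$, and put
\[
\phi(z)=\varphi(T_x(z)),\qquad\bar\phi=\E_\nu\phi=P\varphi(x),\qquad U(z)=\mathsf S(\sqrt\eta z)^{-1}\mathsf C(\sqrt\eta z)u .
\]
Extend $U$ beyond $|z|\le2r$ by composing with the projection onto that ball. By Lemma~\ref{lem:jacobi}, $|U|\le2$ and $\|\nabla U\|\le CK\eta r\le1/(2\sqrt D)$.

Move $x$ in direction $u$ and transport $z$ in parallel. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\sqrt\eta\,\partial_uP\varphi(x)=\E_\nu\ip{\nabla\phi}U=\E_\nu[(\phi-\bar\phi)Y]-\frac{2\E_{\mathcal N}[(\phi-\bar\phi)\zeta\ip{\nabla\zeta}U]}{\E_{\mathcal N}\zeta^2},
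\end{equation}
where $Y=\ip zU-\operatorname{div}U$. We bound each term on the right by $C(\bar\phi\Ent_\nu\phi)^{1/2}$, which proves the claim.

\emph{First term.} For $|\lambda|\le\sqrt D$, the map $z\mapsto z+\lambda U(z)$ is a bi-Lipschitz bijection. Changing variables as in \citet{Ramer},
\[
1=\E_{\mathcal N}\big[\det(I+\lambda\nabla U)\,e^{-\lambda\ip zU-\lambda^2|U|^2/2}\big].
\]
For $\|S\|\le\frac12$ we have $\log\det(I+S)\ge\tr S-\|S\|_F^2$. Since $\|\nabla U\|_F^2\le\frac14$, it follows that $\E_{\mathcal N}e^{\lambda Y}\le e^{3\lambda^2}$.

As $\nu\le2\mathcal N$, we get $\E_\nu e^{\lambda(Y-\E_\nu Y)}\le e^{C\lambda^2}$ for $|\lambda|\le\sqrt D$. Indeed, for $|\lambda|\le\frac12$ this follows from a second-order Taylor expansion, and for larger $|\lambda|$ constant factors are absorbed into the exponent. Let $h=\Ent_\nu\phi/\bar\phi$, which is at most $D$ by hypothesis. The entropy inequality with $\lambda=\pm\sqrt h$ bounds the first term by $C\bar\phi\sqrt h$.

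\emph{Second term.} Since $\nabla\zeta$ vanishes for $|z|\le r$, Cauchy--Schwarz bounds this term by $C(\Var_\nu\phi\cdot\mathcal N(|z|>r))^{1/2}$. Strong convexity of $x\log x$ on $(0,\max\phi]$ gives
\[
\Var_\nu\phi\le2\max\phi\,\Ent_\nu\phi\le2e^D\bar\phi\Ent_\nu\phi .
\]
Finally, $\mathcal N(|z|>r)\le e^{-D}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:genoracle}]
Let $F=f\circ T_y$. For $|z|\le4r$ we have $|\grad f(T_y(z))|\le5r\sqrt L$. By Lemma~\ref{lem:jacobi},
\[
\|\nabla^2F(z)\|\le4\eta L+C\eta\cdot r\sqrt L\cdot K\sqrt\eta\,r\le CC_1^{-4}.
\]
Let $F_1$ be the first-order Taylor polynomial of $F$ at $0$. Let $\chi$ be a smooth cutoff equal to $1$ for $|z|\le2r$ and to $0$ for $|z|\ge4r$, with $|\nabla\chi|\le C/r$ and $\|\nabla^2\chi\|\le C/r^2$. Set
\[
V(z)=\tfrac12|z|^2+F_1(z)+\chi(z)\big(F(z)-F_1(z)\big).
\]
Then $\|\nabla^2V-I\|\le CC_1^{-4}\le\frac15$ and $|\nabla V(0)|\le4r/C_1^2$. The minimizer $z^*$ satisfies $|z^*|\le5r/C_1^2$. Strong log-concavity gives
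\[
\mu_V\big(|z-z^*|>\sqrt{5d/4}+r/2\big)\le e^{-r^2/10},
\]
and so $\mu_V(|z|>r)\le e^{-r^2/10}$. The law in Step 2 is proportional to $\zeta^2\mu_V$, and $\zeta=1$ for $|z|\le r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

Let $\rho_0'=(1-\frac\varepsilon4)\rho_0+\frac\varepsilon4\pi$. Its density relative to $\pi$ lies in $[\varepsilon/4,e^\Delta]$, and $4e^\Delta/\varepsilon\le e^D$. Apply Lemma~\ref{lem:contract}(a), Proposition~\ref{prop:genRL} and Pinsker's inequality. They show that the exact chain started from $\rho_0'$ is within $\varepsilon/4$ of $\pi$ after $k$ iterations, where the constant in $k$ is of order $C_1^4$. The exact chain started from $\rho_0$ is then within $\varepsilon/2$. Since $k\le CC_1^4\kappa_1D^2$, we have $e^{-r^2/10}\le\delta$ once $C_1$ is large.

Next we bound the gradient along the exact chain; compare \citet{LST20}. Put $S=|\grad f|^2$. The divergence theorem for the field $e^{\lambda S-f}\grad f$ gives, for $\lambda\ge0$,
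\[
\E_\pi[Se^{\lambda S}]\le\E_\pi[(dL+2\lambda LS)e^{\lambda S}].
\]
Hence $\partial_\lambda\log\E_\pi e^{\lambda S}\le dL/(1-2\lambda L)$ for $\lambda<1/(2L)$, and so $\E_\pi e^{S/4L}\le2^{d/2}$. Every iterate satisfies $\rho_j\le e^\Delta\pi$. Therefore $|\grad f(x_j)|\le r\sqrt L$ except with probability $e^\Delta2^{d/2}e^{-r^2/4}\le\delta$. On that event, since $\dist(x_j,y_j)\le2r\sqrt\eta$,
\begin{equation}\label{eq:good}
|\grad f(y_j)|\le2r\sqrt L .
\end{equation}

The algorithm tests the hypothesis of Proposition~\ref{prop:genoracle} at $y_j$, and stops if the test fails. Otherwise it normalizes $V$ and calls the Euclidean sampler. Each iteration can be coupled with the exact chain except with probability $4\delta$. The total error is at most $\varepsilon/2+4k\delta\le\varepsilon$.\qed

\section{Proof of Corollary~\ref{cor:subpoly}}\label{app:subpoly}

Our reductions need accuracy $\delta$, while Fact~\ref{fact:euclid}(b) provides accuracy $1/10$. We first improve the accuracy on average over a prior, by the conditioning method of direct product theorems \citep{Raz,Dru}. We then apply the minimax theorem.

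\begin{lemma}\label{lem:boost}
Suppose some $(\ell n,\frac1{10})$-sampler uses at most $Q$ queries. For every Borel probability measure $\Pi$ on $\mathcal V_n$, there is an algorithm with $Q$ queries whose TV distance from $\mu_V$, averaged over $V\sim\Pi$, is at most $\ell^{-1/2}$.
\end{lemma}

\begin{proof}
Draw $\mathbf V=(V_1,\dots,V_\ell)\sim\Pi^{\otimes\ell}$, and run the given sampler on $\sum_iV_i(z_i)\in\mathcal V_{\ell n}$. The transcript $\mathcal T$ lists each query point followed by $\ell$ answers, the $i$-th being the value and gradient of $V_i$. It ends with the output $\mathbf Z=(Z_1,\dots,Z_\ell)$. Let $\mathbb P$ be the law of $(\mathbf V,\mathcal T)$.

Let $\Pi^*(dV,dz)=\Pi(dV)\mu_V(dz)$. The marginal $\mathbb P_{\mathbf V,\mathbf Z}$ is within $1/10$ of $(\Pi^*)^{\otimes\ell}$. So there is a weight $b(\mathbf V,\mathbf Z)\in[0,1]$ with mean at least $9/10$ and $b\,\mathbb P_{\mathbf V,\mathbf Z}\le(\Pi^*)^{\otimes\ell}$. Let $\mathbb P'\propto b\,\mathbb P$ and $c_0=\log\frac{10}9$. Relative entropy with respect to a product measure is superadditive, so
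\begin{equation}\label{eq:twoKL}
\KL(\mathbb P'\|\mathbb P)\le c_0,\qquad\sum_i\KL(\mathbb P'_{V_i,Z_i}\|\Pi^*)\le c_0 .
\end{equation}

Define an algorithm $\mathcal B_i$ for a single potential $V\sim\Pi$. It builds a transcript entry by entry. It obtains the $i$-th answer to each query from the true oracle. It draws every other entry from its $\mathbb P'$-conditional law given the earlier entries. It outputs $Z_i$. Let $\mathbb Q_i$ be the resulting law of $(V,\mathcal T)$.

Fix jointly measurable versions of the Bayes updates. Under $\mathbb P$, given any initial part of the transcript, the $V_j$ are independent, and each has the law $\Pi$ updated by its own answers. Under $\mathbb Q_i$, the conditional law of $V$ is the same update as that of $V_i$. Apply the chain rule, revealing the transcript first and the potential last. The entries drawn from $\mathbb P'$ contribute nothing, and so
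\[
\KL(\mathbb P'_{V_i,\mathcal T}\|\mathbb Q_i)=\sum_{\xi}\E'\KL(\mathbb P'_{\xi|\text{past}}\|\mathbb P_{\xi|\text{past}})+\E'\KL(\mathbb P'_{V_i|\mathcal T}\|\mathbb P_{V_i|\mathcal T}),
\]
where $\xi$ ranges over the $i$-th answers. Sum over $i$ and use that $\mathbb P_{\mathbf V|\mathcal T}$ is a product. The sum is then at most the chain-rule expansion of $\KL(\mathbb P'\|\mathbb P)$. By \eqref{eq:twoKL}, some $i$ satisfies
\[
\KL(\mathbb P'_{V_i,\mathcal T}\|\mathbb Q_i)+\KL(\mathbb P'_{V_i,Z_i}\|\Pi^*)\le2c_0/\ell .
\]
By Pinsker's inequality and the triangle inequality, the law of $(V,Z_i)$ under $\mathbb Q_i$ is within $\sqrt{2c_0/\ell}\le\ell^{-1/2}$ of $\Pi^*$. Both laws have first marginal $\Pi$, so this distance is the average error of $\mathcal B_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subpoly}]
Use the parameters of Theorem~\ref{thm:sym} or Theorem~\ref{thm:gen} with $L$ doubled. Sufficiently small $C^2$ perturbations of any $f\in\mathcal F$ then still satisfy the Hessian bound. Let $n$ be the dimension of the Euclidean problem. Write $\pi_f(\cdot|y)$ for the law of the output of Step 2. We will sample this law with error $\mathcal O(\delta)$, using $Q=C_a(n\lceil\delta^{-2}\rceil)^a$ queries in addition to normalization.

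\emph{Step 1: a finite set of potentials.} Fix $y$. In the symmetric case let $\mathcal F_y=\mathcal F$. In the general case let $\mathcal F_y=\{f\in\mathcal F:|\grad f(y)|\le3r\sqrt L\}$.

Let $(\lambda_j,\phi_j)$ be the eigenpairs of the Laplacian. Consider the Gaussian field $h=\tau\sum_j\xi_j(1+\lambda_j)^{-q}\phi_j$, with independent standard normal $\xi_j$. For large $q$ it is almost surely $C^2$. Choose $\tau$ so small that the following event $\mathcal E$ has probability at least $1-\delta$: we have $\|h\|_\infty\le\delta$, and Proposition~\ref{prop:oracle} (respectively Proposition~\ref{prop:genoracle}) applies at $y$ to $f+h$ for all $f\in\mathcal F_y$.

The Cameron--Martin norm of $h$ is a multiple of a Sobolev norm, in which $\mathcal F_y$ is totally bounded. Hence there are $f_1,\dots,f_J\in\mathcal F_y$ with the following property. For each $f\in\mathcal F_y$, some $f_j$ has $\|f-f_j\|_\infty\le\delta$, and the laws of $f+h$ and $f_j+h$ are within TV distance $\delta$.

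\emph{Step 2: minimax.} Consider algorithms $\mathcal B$ that always stop within the stated number of queries. Let $\mathrm{err}_j(\mathcal B)$ be the TV distance between $\pi_{f_j}(\cdot|y)$ and the output law of $\mathcal B$ on the random potential $f_j+h$.

Fix any probability weights on $j$, and condition $h$ on $\mathcal E$. The normalized Euclidean potential built from $f_j+h$ then has some law $\Pi$ on $\mathcal V_n$. Apply Lemma~\ref{lem:boost} with $\ell=\lceil\delta^{-2}\rceil$ and Fact~\ref{fact:euclid}(b). A uniform change of size $\delta$ in the potential moves $\pi_f(\cdot|y)$ by $\mathcal O(\delta)$. So we obtain an algorithm whose weighted error is $\mathcal O(\delta)$.

Each $\mathrm{err}_j$ is convex under mixtures of algorithms. By the separation theorem in $\R^J$, a single algorithm $\mathcal B_y$ has $\max_j\mathrm{err}_j(\mathcal B_y)=\mathcal O(\delta)$. Given any $f\in\mathcal F_y$, draw $h$ and run $\mathcal B_y$ on $f+h$. By the choice of the $f_j$, the output is within $\mathcal O(\delta)$ of $\pi_f(\cdot|y)$.

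\emph{Step 3: all centers.} Inequality \eqref{eq:RL} for $1\le\varphi\le2$ shows that $y\mapsto P(y,\cdot)$ is Lipschitz in TV. So $y\mapsto\pi_f(\cdot|y)$ is continuous in TV, uniformly over $\mathcal F$. We may therefore round $y$ to a point $y'$ of a fine finite net and use $\mathcal B_{y'}$. In the general case, \eqref{eq:good} ensures that $f\in\mathcal F_{y'}$ except with probability $\delta$ per iteration.

The total error is $\varepsilon/2+\mathcal O(k\delta)=\mathcal O(\varepsilon)$. The number of queries is $kQ$ plus the cost of $k$ normalizations. Dividing $\varepsilon$ and $a$ by universal constants, and absorbing logarithms into the small power, gives the stated bounds.
\end{proof}

\end{document}
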